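# Learning Polynomial Generative Models of Any Constant Degree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial generative model produces $d$ outputs by applying an unknown map of degree $k$ to $r$ latent variables. It is a basic test case for the theory of deep generative models and a standard assumption in causal representation learning. However, polynomial-time algorithms are known only for quadratic maps and for odd-degree maps of constant tensor rank, with a rotation-invariant latent law and no noise. We remove the restrictions on rank, parity, and latent law. From exact samples, we recover almost every decoder of constant degree in polynomial time when $d\ge cr^k$, for any fixed $c>0$ and large $r$, and in subexponential time when $d\ge r^{1+\gamma}$. For decoders with a well-conditioned coefficient matrix of full column rank, we also allow additive Gaussian noise of arbitrary unknown covariance. We then learn both the decoder and the noise in polynomial time from moments of order at most eight. The algorithms use linear algebra to compute the infinitesimal symmetries of the quadratic relations among the outputs.

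## 1 Introduction

This paper gives polynomial-time algorithms for learning polynomial generative models of any constant degree and any tensor rank. A generative model explains data by passing a low-dimensional latent vector through a nonlinear *decoder*. In practice the decoder is fitted by nonconvex optimization, and there are few nonlinear classes for which efficient recovery can be proved. Polynomials are a natural first class, since they are the maps computed by networks with polynomial activations.

The main obstacle is that the moments of a high-degree polynomial of a random vector are complicated functions of its coefficients. Chen et al. (2023) therefore solve the quadratic case, but in higher degree they assume that each output is a sum of constantly many odd powers of linear forms. Their work leaves general polynomials open, even for cubics of a noiseless Gaussian vector. We avoid the moment formulas by working with the algebraic relations among the outputs, which do not depend on the latent law.

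### 1.1 Our Contributions

1. In Section 3, we recover the decoder from noiseless samples, for any latent law with a density.
   - (a) Theorem 5 and Corollary 6 recover every decoder whose outputs span the forms of degree $k$. Generically this requires $d\ge\binom{r+k-1}{k}$ in the homogeneous case. Both smoothed models of Chen et al. (2023) are covered, as are even degrees and unbounded rank.
   - (b) Theorem 7 handles fewer outputs. Almost every decoder is recovered in time $d\,r^{O(a)}$, where $a$ is of order $1+(r^k/d)^{1/(k-1)}$. This goes beyond the previous range even for quadratics.
2. In Sections 4 and 5, we allow Gaussian noise of unknown covariance.
   - (a) Theorem 11 determines the covariance from moments, without knowledge of the decoder or the latent law.
   - (b) Theorem 12 learns the decoder and the covariance in time polynomial in the dimension, a condition number, and the inverse accuracy.

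## 2 Background and Related Work

We first define the model. We then review earlier algorithms, identifiability results, and the techniques that we use.

### 2.1 Polynomial Generative Models

We observe independent copies of
$$X=f(Z)+\xi,\qquad Z\in\mathbb R^r,\qquad \xi\sim\mathcal N(0,\Sigma),\tag{1}$$
where $\xi$ is independent of $Z$ and $f:\mathbb R^r\to\mathbb R^d$ is polynomial. The integers $r\ge2$ and $k\ge2$ are known, and $k$ is a constant.

In the *homogeneous model*, the outputs $f_i$ are forms of degree $k$, and we put $n=r$. In the *general model*, they have degree at most $k$. We then put $n=r+1$, homogenize with a variable $z_0=1$, and append the constant output $z_0^k$. In both cases the outputs lie in $H_k$, where $H_j$ is the space of real forms of degree $j$ in $n$ variables.

We write $V=H_1$, so that $H_j=\operatorname{Sym}^jV$. For $A\in\operatorname{End}(V)$, let $\rho(A)$ be the derivation
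$$\rho(A)p=\sum_i(Az_i)\,\partial_ip .$$
The norm $|p|$ is the Euclidean norm of the coefficients. Running times count arithmetic operations, comparisons, and extractions of real roots.

### 2.2 Learning Polynomial Transformations

Li and Dou (2020) studied moment matching for structured polynomial generators. The closest work is by Chen et al. (2023), who treat the noiseless homogeneous model with a rotation-invariant latent law. Their sum-of-squares algorithms learn two smoothed families:

- quadratic decoders with $r=\tilde O(\sqrt d)$, whose outputs span all quadratic forms;
- decoders of odd degree $k$ and constant symmetric rank $\ell$, with $r=\tilde O(d^{c/(k\ell)})$ for an absolute constant $c$.

We know of no later algorithm that removes the rank restriction. Some nondegeneracy is necessary, because inequivalent cubics in two Gaussian variables can have the same law (Grünbaum, 1975).

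### 2.3 Identifiability of Polynomial Decoders

If the latent law is unknown, then $f$ can at best be recovered up to an invertible affine change of the latent variables. Ahuja et al. (2023) proved that this is the only ambiguity for noiseless decoders whose coefficient matrix has full column rank. Zhang et al. (2023) use this fact for causal disentanglement. These results describe the exact solutions of a reconstruction problem, but give no efficient way to find one.

### 2.4 Lie Algebras and Stein Identities

De Graaf et al. (2006) parametrize Veronese surfaces by computing the Lie algebra that preserves their quadratic equations. Kayal (2012) uses Lie algebras to test equivalence of polynomials. We take the Lie algebra approach from these works, and the exact part of Lemma 2 is classical. Related statistical methods estimate vanishing polynomials (Livni et al., 2013) and symmetries (Cahill et al., 2023).

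Our treatment of noise uses three known ideas. First-order Stein identities locate a non-Gaussian subspace (Blanchard et al., 2006). Gaussian convolution preserves the class of operators that are quadratic in $x$ and $\nabla$ (Folland, 1989). Finally, a linear vector field that preserves a law is skew with respect to its second moment. Guan et al. (2026) use this last fact to analyze Fokker–Planck equations with linear drift and constant diffusion. We need an approximate version of it.

## 3 Recovery of the Decoder from Noiseless Samples

In this section $\xi=0$. We first show that a space of forms, given in an unknown basis, can be put into monomial coordinates using its quadratic relations. We then apply this to the outputs and their products.

### 3.1 Coordinates from Symmetries

Fix a degree $K\ge2$, and let $N_K=\dim H_K$.

**Definition 1 (Relations and symmetries).** The *relation space* $\mathcal I$ is the kernel of the multiplication map $\operatorname{Sym}^2H_K\to H_{2K}$. A linear map $D:H_K\to H_K$ is a *symmetry* if its action $p\odot q\mapsto Dp\odot q+p\odot Dq$ preserves $\mathcal I$.

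Given $\mathcal I$ in any basis, the symmetries are the solutions of a linear system. The space $\mathcal I$ is spanned by the binomials $z^\alpha\odot z^\beta-z^{\alpha'}\odot z^{\beta'}$ with $\alpha+\beta=\alpha'+\beta'$. Thus $D$ is a symmetry exactly when all the polynomials
$$z^\beta Dz^\alpha+z^\alpha Dz^\beta-z^{\beta'}Dz^{\alpha'}-z^{\alpha'}Dz^{\beta'}\tag{2}$$
vanish.

**Lemma 2 (Symmetries are derivations).** *If every coefficient of every polynomial (2) is at most $\eta$ in absolute value, then there is an $A$ such that all entries of $D-\rho(A)$ in the monomial basis are at most $2K^2\eta$ in absolute value. In particular, the symmetries are exactly the maps $\rho(A)$.*

**Proof.** Derivations are symmetries by the product rule. For the main claim, fix $\delta\in\mathbb Z^n$ with entries summing to zero. Let $c(\alpha)$ be the coefficient of $z^{\alpha+\delta}$ in $Dz^\alpha$, and set it to zero if $\alpha+\delta$ has a negative entry. The coefficient of $z^{\alpha+\beta+\delta}$ in (2) gives
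$$|c(\alpha)+c(\beta)-c(\alpha')-c(\beta')|\le\eta .$$
Hence the increment $c(\gamma+e_j)-c(\gamma+e_1)$, for any $\gamma$ of degree $K-1$, is within $\eta$ of its value $s_j$ at $\gamma=(K-1)e_1$. Any $\alpha$ is reached from $Ke_1$ in at most $K$ such steps. With $\lambda_j=s_j+c(Ke_1)/K$, we obtain
$$|c(\alpha)-\lambda\cdot\alpha|\le K\eta .\tag{3}$$

If $\delta=0$, then $\lambda\cdot\alpha$ is the corresponding entry of $\sum_i\lambda_iz_i\partial_i$. Otherwise choose $i$ with $\delta_i<0$. For $j\ne i$ we have $c(Ke_j)=0$, so $|\lambda_j|\le\eta$. There are three cases.

- If $\delta=e_j-e_i$, then $c(\alpha)$ is within $2K\eta$ of $\lambda_i\alpha_i$, the corresponding entry of $\lambda_iz_j\partial_i$.
- If $\delta$ has a second negative entry, then also $|\lambda_i|\le\eta$.
- If $\delta_i\le-2$, then $c(e_i+(K-1)e_j)=0$ for $j\neq i$, so $|\lambda_i|\le(2K-1)\eta$.

In the last two cases, (3) gives $|c(\alpha)|\le2K^2\eta$. Each entry of $D$ belongs to exactly one $\delta$, so the sum of the derivations found above has the required property. ∎

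The symmetries determine coordinates once we know a single $K$th power.

**Lemma 3 (Monomial coordinates).** *Let $\Phi:\operatorname{Sym}^KV\to\mathbb R^{N_K}$ be an unknown isomorphism. Suppose we are given*
$$\mathfrak g=\Phi\rho(\operatorname{End}V)\Phi^{-1},\qquad y=\Phi(v_0^K),$$
*and a linear functional $u$ with $u(y)=1$. In $N_K^{O(1)}$ operations we can compute all the vectors $\Phi(v^\alpha)$, $|\alpha|=K$, for some basis $v_0,\dots,v_{n-1}$ of $V$. This basis satisfies $u(\Phi(v_0^{K-1}v_i))=0$ for $i\ge1$.*

**Proof.** We have
$$\operatorname{tr}\rho(A)=\frac{KN_K}{n}\operatorname{tr}A,\qquad \operatorname{tr}\big(\rho(A)\rho(A')\big)=c_1\operatorname{tr}(AA')+c_2\operatorname{tr}A\operatorname{tr}A',\tag{4}$$
where $c_1=\frac12\sum_{|\alpha|=K}(\alpha_1-\alpha_2)^2\ge1$ and $c_2=\sum_{|\alpha|=K}\alpha_1\alpha_2$. For diagonal $A=A'$, these follow by listing the eigenvalues. They extend to all matrices by conjugation over $\mathbb C$, continuity, and polarization. We can therefore evaluate the nondegenerate bilinear form $\omega$ on $\mathfrak g$ that corresponds to $\operatorname{tr}(AA')$.

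Solve for the element $J\in\mathfrak g$ with
$$\omega(J,B)=u(By)/K\qquad\text{for all }B\in\mathfrak g .$$
Define $\ell(w)=u(\Phi(v_0^{K-1}w))$, so that $\ell(v_0)=1$. If $B$ corresponds to $A$, then $u(By)/K=\ell(Av_0)$. Thus $J$ corresponds to the rank-one projection $\pi:w\mapsto\ell(w)v_0$.

Next compute a basis $B_1,\dots,B_{n-1}$ of $\{B\in\mathfrak g:[J,B]+B=0\}$. Writing $A$ in blocks for $V=\mathbb Rv_0\oplus\ker\ell$ shows that $[\pi,A]+A=0$ exactly when $A$ has the form $w\mapsto\ell(w)v$ with $v\in\ker\ell$. So the $B_i$ correspond to a basis $v_1,\dots,v_{n-1}$ of $\ker\ell$, and $B_i$ acts as $v_i\,\partial/\partial v_0$. It follows that
$$\Phi\big(v_0^{K-j}v_{i_1}\cdots v_{i_j}\big)=\frac{(K-j)!}{K!}\,B_{i_1}\cdots B_{i_j}\,y .\qquad ∎$$

### 3.2 Recovery Under a Spanning Condition

For subspaces of polynomials, products and powers denote the linear spans of the corresponding products.

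**Definition 4 (Spanning decoder).** Let $F\subseteq H_k$ be the span of the outputs. The decoder is *$t$-spanning* if $F^t=H_{kt}$.

For $t=1$, this says that the coefficient matrix has full column rank.

**Theorem 5 (Exact recovery).** *Suppose that $Z$ has a density, and that $f$ is $t$-spanning for a given odd $t$. From $M\ge\dim H_{2kt}$ samples $f(z^{(j)})$, and in $d\,M^{O(1)}$ operations, we can almost surely compute $f\circ A$ and the points $A^{-1}z^{(j)}$, for some invertible affine map $A$. In the homogeneous model, $A$ is linear, and for even $k$ each point is recovered up to sign.*

**Proof.** Put $K=kt$. The matrix that evaluates the monomials of $H_{2K}$ at $M$ points has a maximal minor that is a nonzero polynomial in those points. Evaluation at the latent samples is therefore almost surely injective on $H_{2K}$. It is then injective on each $H_j$ with $j\le2K$, as one sees by multiplying by a nonzero form.

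We can thus represent forms by their vectors of values, and multiply them entrywise. Starting with the observed values of the outputs, compute bases of $F,F^2,\dots,F^t$ by multiplication and Gaussian elimination. This gives the values of a basis $p=(p_1,\dots,p_{N_K})$ of $H_K$. The linear dependencies among the products $p_ip_j$ give $\mathcal I$. A further linear system gives the space $\mathfrak g$ of symmetries, which is described by Lemma 2.

In the general model, the constant function is the power $z_0^K$, and its vector of values is known. Apply Lemma 3 with $v_0=z_0$ and any $u$ with $u(y)=1$. We obtain the values of the functions $z_0^{K-1}v_i=v_i$, which are affine coordinates on the latent space.

In the homogeneous model, we use the dual space. There is an isomorphism $\Psi:\operatorname{Sym}^K\mathbb R^n\to\mathbb R^{N_K}$ with $p(z)=\Psi(z^K)$. Since
$$(\rho(B)p_i)(z)=\tfrac{d}{ds}\big|_{s=0}\,p_i(z+sB^\top z),$$
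the transposes of the matrices in $\mathfrak g$ form the space $\Psi\rho(\operatorname{End}\mathbb R^n)\Psi^{-1}$. The first sample supplies the power $y=p(z^{(1)})\ne0$. Lemma 3 now gives the vectors $\Psi(v^\alpha)$ for a basis $v_i$ of $\mathbb R^n$. If $z^{(j)}=\sum_iw_iv_i$, then
$$p(z^{(j)})=\sum_{|\alpha|=K}\binom K\alpha w^\alpha\,\Psi(v^\alpha).$$
Solving this system gives every $w^\alpha$. A real root then gives $w$, up to sign if $K$ is even. Since $t$ is odd, $K$ is even only when $k$ is, and in that case the sign does not affect $f$.

In both models, interpolation at the recovered points gives $f\circ A$. The interpolant is unique because evaluation is injective on $H_k$. ∎

For Gaussian latent variables, whitening reduces the ambiguity to an orthogonal map. The resulting error does not involve a condition number.

**Corollary 6 (Gaussian transformations).** *Let $Z\sim\mathcal N(0,I_r)$, let $f$ be homogeneous and $t$-spanning with $t$ odd, and let $\varepsilon,\delta\in(0,1)$. From*
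$$M=\dim H_{2kt}+O\big(k^2(r+\log(1/\delta))/\varepsilon^2\big)$$
*samples, and in $d\,M^{O(1)}$ operations, we can compute $\hat f$ with the following property. With probability at least $1-\delta$, there is an orthogonal $O$ such that*
$$\|\hat f_i-f_i\circ O\|_F\le\varepsilon\|f_i\|_F\qquad\text{for all }i,$$
*where $\|\cdot\|_F$ is the Frobenius norm of the symmetric coefficient tensor.*

**Proof.** Let $C$ be the empirical second moment of the true latent points. That of the recovered points is $A^{-1}CA^{-\top}$, whatever their signs. Factor it as $LL^\top$ and return $\hat f=f\circ AL$. Then $AL=C^{1/2}O$ for an orthogonal $O$. By Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1), $\|C^{1/2}-I\|\le\varepsilon/(2k)$ with probability at least $1-\delta$. The relative error of each tensor is then at most $(1+\varepsilon/2k)^k-1\le\varepsilon$. ∎

Suppose that $d\ge\binom{r+k-1}{k}$. If the coefficients of $f$ have a joint density, then $f$ is almost surely $1$-spanning. The same holds if $f_i=\sum_{j\le\ell}(b_{ij}\cdot z)^k$ and the vectors $b_{ij}$ have a joint density. Indeed, powers of linear forms span $H_k$, so some maximal minor is a nonzero polynomial in the $b_{ij}$. Corollary 6 therefore applies to both smoothed models of Chen et al. (2023), for every $k$ and $\ell$. Proposition 16 in the appendix shows that inverse-polynomial precision suffices when the coefficient matrix is well conditioned.

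### 3.3 Generic Recovery from Fewer Outputs

When $d<\dim H_k$, the outputs cannot span $H_k$, but their products may still span $H_{kt}$. Determining $\dim F^t$ for a generic subspace is difficult in general (Boij and Conca, 2018). We determine, up to a constant factor, the value of $t$ from which $F^t$ fills the space.

**Theorem 7 (Generic recovery).** *For every $k\ge2$ there is a constant $C$ with the following property. Let $d\ge Cn$ and*
$$a=\big\lceil(Cn^k/d)^{1/(k-1)}\big\rceil .$$
*Then Lebesgue-almost every decoder is $t$-spanning for all $t\ge Ca$. Consequently, if $Z$ has a density, almost every decoder is recovered as in Theorem 5 from $(en/a)^{O(a)}$ samples in $d\,(en/a)^{O(a)}$ operations.*

**Proof.** Being $t$-spanning means that some maximal minor of a matrix, whose entries are polynomials in the coefficients of $f$, is nonzero. It therefore suffices to construct one subspace $F$ of dimension at most $d$ with $F^t=H_{kt}$ for all $t\ge Ca$. Note that $a\le n$.

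We first choose a graph. There is an absolute $c>0$ such that, for every square $m\ge4$, some graph on $m$ vertices has maximum degree at most $8$ and the following property: each set $U$ of at most $m/2$ vertices has at least $c|U|$ neighbours outside $U$ (Gabber and Galil, 1981; Hoory et al., 2006, Section 8). Take the least square $m\ge2a(1+1/c)$, so that $m=O(a)$.

Deleting fewer than $a$ vertices from this graph leaves a connected component with at least $a$ vertices. Otherwise, some union $U$ of components would satisfy $m/2-a<|U|\le m/2$. It would have more than $c(m/2-a)\ge a$ outside neighbours, all of them deleted, which is impossible.

Let $b=\lceil n/a\rceil$. Choose vectors $u_1,\dots,u_m\in\mathbb R^a$, any $a$ of which are independent. Let $V_i$ be the image of $u_i\otimes\mathbb R^b$ under a fixed surjection $\mathbb R^a\otimes\mathbb R^b\to V$. Any $a$ of the spaces $V_i$ then span $V$. Define
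$$F=\sum_{\{i,j\}\text{ an edge}}(V_i+V_j)^k .$$
There are at most $4m$ edges, so $\dim F\le4m(2b)^k\le Cn^k/a^{k-1}\le d$ for a suitable $C$. Every vertex lies on an edge, so $V_i^k\subseteq F$ for all $i$.

Let $t\ge8m$. For $\nu\in\mathbb N^m$, write $V^\nu=\prod_iV_i^{\nu_i}$. For every set $U$ of at least $a$ vertices,
$$V^\nu\cdot V=\sum_{i\in U}V^{\nu+e_i}.\tag{5}$$
Expand $H_{kt}=V\cdots V$ one factor at a time, starting from $\nu=0$. As long as at least $a$ vertices have $\nu_i<8k$, apply (5) with $U$ equal to the set of those vertices. Each branch of the expansion stops after at most $8km\le kt$ factors.

When a branch stops, the vertices with $\nu_i=8k$ contain a connected set $U$ with $|U|\ge a$. The corresponding term, including its unexpanded factors, is contained in
$$\prod_{i\in U}V_i^{8k}\cdot H_{kt-8k|U|}.$$
Expand the last factor by (5) with this $U$. It remains to show that $V^\nu\subseteq F^t$ whenever $|\nu|=kt$, the support $U$ of $\nu$ is connected, and $\nu_i\ge8k$ on $U$.

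Choose a rooted spanning tree of $U$, and process its nonroot vertices with children before parents. At vertex $i$, group its remaining factors into sets of $k$. If $s\in\{1,\dots,k-1\}$ factors are left over, complete them with $k-s$ factors from the parent. Each group has its product in $F$. A vertex gives its children at most $8(k-1)$ factors, so enough are always available. The number left at the root is divisible by $k$, because the total is. Hence $V^\nu\subseteq F^t$. Enlarging $C$ so that $Ca\ge8m$ completes the proof. ∎

For $d\ge cn^k$ with any fixed $c>0$, the number $a$ is bounded and the algorithm is polynomial. For $d=n^{1+\gamma}$ with $0<\gamma<k-1$, its running time is $\exp(O(n^{1-\gamma/(k-1)}\log n))$.

The order of $t$ is optimal. Spanning requires $\binom{d+t}{t}\ge\binom{n+kt-1}{kt}$. For $t\le d$, the left side is at most $(2ed/t)^t$ and the right side is at least $(n/kt)^{kt}$. Thus $t^{k-1}\ge n^k/(2ek^kd)$.

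## 4 Identification of the Noise from Moments

Noise destroys the algebraic relations used above. If $\Sigma$ is known, they can be restored by correcting the moments, as in Kukush et al. (2004). We now determine $\Sigma$ without first knowing the relations. We work in the general model and put $N=\binom{r+k}{k}$. Let $W\in\mathbb R^{d\times(N-1)}$ be the matrix of nonconstant coefficients of $f$.

**Assumption 8 (Conditioning).** For a known $\kappa\ge2$:

- (a) $\mathbb EZ=0$, $\operatorname{Cov}Z=I_r$, and $\kappa^{-1}|p|^2\le\mathbb E\,p(Z)^2\le\kappa|p|^2$ for all $p$ of degree at most $8k$.
- (b) $W$ has full column rank, its singular values lie in $[\kappa^{-1},\kappa]$, and $|f(0)|,\|\Sigma\|\le\kappa$.

Centering and whitening $Z$ only fixes the affine ambiguity. The inequality in (a) holds for the standard Gaussian with $\kappa=r^{O_k(1)}$, by the change of basis between monomials and Hermite polynomials. In general it requires neither independence nor symmetry.

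We call a quantity *bounded* if its norm is at most $(d\kappa)^{C}$, where $C$ depends only on $k$. We write $x\lesssim x'$ if $x$ is at most a bounded multiple of $x'$.

From now on we center $X$, so that
$$X=Y+\xi,\qquad Y=W\phi(Z),\qquad \phi_\alpha(z)=z^\alpha-\mu_\alpha,\qquad \mu_\alpha=\mathbb EZ^\alpha\quad(1\le|\alpha|\le k).$$
A *vanishing quadric* is a polynomial $q$ of degree at most two with $q\circ\phi=0$.

We use two elementary facts. First, by Assumption 8(a), if $\deg p\le j\le2k$, then
$$|p|\lesssim\max_{|\alpha|\le j}\big|\mathbb E[p(Z)Z^\alpha]\big| .\tag{6}$$
Here each monomial of degree at most $2k$ equals $l\circ\phi$ for a bounded quadric $l$, which can be taken affine if the degree is at most $k$.

Second, let $Gh(y)=\mathbb E\,h(y+\xi)$, so that $\mathbb E\,h(X)=\mathbb E\,Gh(Y)$. Gaussian integration by parts gives
$$G\partial_i=\partial_iG,\qquad G\,x_i=\big(y_i+(\Sigma\nabla)_i\big)G .\tag{7}$$
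On polynomials of constant degree, $G^{\pm1}=\exp(\pm\frac12\nabla^\top\Sigma\nabla)$ are both bounded.

### 4.1 The Signal Subspace

For $u,m\in\mathbb R^d$, let $T_1(u,m)$ be the vector of the numbers
$$\mathbb E\big[(u\cdot X)h(X)-m\cdot\nabla h(X)\big],$$
where $h$ ranges over the monomials of degree at most three.

**Proposition 9.** *Under Assumption 8, $\ker T_1=\{(u,\Sigma u):W^\top u=0\}$. Moreover, the distance of any $(u,m)$ from this kernel is $\lesssim|T_1(u,m)|$.*

**Proof.** Put $m'=m-\Sigma u$ and $\eta=|T_1(u,m)|$. By (7), the number associated with $h$ equals
$$\mathbb E\big[(u\cdot Y)g(Y)-m'\cdot\nabla g(Y)\big],\qquad g=Gh .$$
This vanishes on the stated space. In general its absolute value is $\lesssim\eta|g|$ for every $g$ of degree at most three.

Linear functions $g$ that vanish on $\operatorname{ran}W$ show that $m'$ is within $\lesssim\eta$ of $\operatorname{ran}W$. Next take $g=(ql)\circ W^+$, where $W^+$ is the pseudoinverse, $q$ is a bounded vanishing quadric, and $l$ is affine. By (6), the polynomial $(W^+m')\cdot\nabla q(\phi(z))$ has norm $\lesssim\eta$. Lemma 13(a) in the appendix gives $|W^+m'|\lesssim\eta$, and so $|m'|\lesssim\eta$.

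Finally, linear functions $g$ give $|\operatorname{Cov}(Y)u|\lesssim\eta$. Since $\operatorname{Cov}\phi(Z)$ has a bounded inverse, $|W^\top u|\lesssim\eta$. ∎

The kernel determines $\operatorname{ran}W$, together with the action of $\Sigma$ on its orthogonal complement. After projecting onto $\operatorname{ran}W$, we may assume that $d=N-1$.

### 4.2 The Noise Within the Signal Subspace

Noise turns each quadratic relation of $Y$ into a differential identity for the law of $X$. Such identities can be found by solving linear equations.

**Definition 10 (Quadratic Stein operators).** For $\theta=(Q,c,R,S)$, with $Q$ and $S$ symmetric, define
$$L_\theta h=(x^\top Qx+c)\,h+(Rx)\cdot\nabla h+\operatorname{tr}(S\nabla^2h),\qquad \Delta(\theta)=4\operatorname{tr}(QS)-\operatorname{tr}(R^2).$$
Let $T\theta$ be the vector of the numbers $\mathbb E\,L_\theta h(X)$, where $h$ ranges over the monomials of degree at most six.

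The map $T$ uses moments of order at most eight. By (7), $GL_\theta=L_{\theta'}G$, where
$$Q'=Q,\qquad c'=c+\operatorname{tr}(Q\Sigma),\qquad R'=R+2\Sigma Q,\qquad S'=S+\tfrac12(R\Sigma+\Sigma R^\top)+\Sigma Q\Sigma .\tag{8}$$
Substitution shows that $\Delta(\theta')=\Delta(\theta)$. The identities that come from relations form the space
$$\mathcal K=\{\theta:\ R'=0,\ S'=0,\ Y^\top QY+c'=0\text{ almost surely}\}.$$

The kernel of $T$ can be larger than $\mathcal K$. For example, it contains the infinitesimal latent rotations when $Z$ is Gaussian. The next theorem shows that the computable form $\Delta$ separates $\mathcal K$ from all other exact or approximate solutions.

**Theorem 11 (Identification of the noise).** *Suppose that Assumption 8 holds and $d=N-1$. Then $T$ and $\Delta$ vanish on $\mathcal K$, and there is a bounded $\Lambda$ such that*
$$\operatorname{dist}(\theta,\mathcal K)^2\le\Lambda\big(\Delta(\theta)+\Lambda\,|T\theta|\,|\theta|\big)\qquad\text{for all }\theta .\tag{9}$$
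*The dimension of $\mathcal K$ is $\binom N2+1-\binom{r+2k}{2k}$. For any orthonormal basis $(Q_j,c_j,R_j,S_j)$ of $\mathcal K$, the matrix $\sum_jQ_j^2$ has a bounded inverse, and*
$$\Sigma=-\tfrac12\Big(\sum_jR_jQ_j\Big)\Big(\sum_jQ_j^2\Big)^{-1}.\tag{10}$$

**Proof.** The first claim follows from (8). The change (8) and the change of coordinates by $W$ act linearly on $\theta$, are bounded with bounded inverses, and preserve $\Delta$. They change $|T\theta|$ by at most a bounded factor. To prove (9), we may therefore assume that $X=\phi(Z)$. Put $\eta=|T\theta|$, and note that $\eta\lesssim|\theta|$.

We first bound $S$. Let $q_1,q_2$ be bounded vanishing quadrics, and let $l$ be any quadric. On the image of $\phi$,
$$L_\theta(q_1q_2l)=2l\,\nabla q_1^\top S\,\nabla q_2 .$$
By (6), the polynomial $(\nabla q_1^\top S\nabla q_2)\circ\phi$ has norm $\lesssim\eta$. Lemma 13(b) gives $\|S\|\lesssim\eta$.

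Next we describe $R$. For a bounded vanishing quadric $q$, we have on the image of $\phi$
$$L_\theta(ql)=l\,(Rx)\cdot\nabla q+\operatorname{tr}\big(S\nabla^2(ql)\big).$$
By (6) again, $((Rx)\cdot\nabla q)\circ\phi$ has norm $\lesssim\eta$. Composition with $\phi$ identifies the affine functions of $x$ with $H_k$. Let $D$ be the operator $(Rx)\cdot\nabla$ on this space. It satisfies
$$D1=0,\qquad \mathbb E\,(Dp)(Z)=0\ \text{ for all }p,\qquad \operatorname{tr}D^2=\operatorname{tr}R^2,$$
where the second identity holds because $X$ is centered. When $q$ is a binomial relation, $((Rx)\cdot\nabla q)\circ\phi$ is the polynomial (2). Lemma 2 therefore gives an $A$ with $\|D-\rho(A)\|\lesssim\eta$.

Write $Az_i=\sum_jA_{ji}z_j$. The identity $D1=0$ gives $|Az_0|\lesssim\eta$. The identity $\mathbb E\,Dp=0$ for $p=z_i$ then gives $|A_{0i}|\lesssim\eta$. For $p=z_iz_j$ with $i,j\ge1$, it gives $|A_{ij}+A_{ji}|\lesssim\eta$. We may thus replace $A$ by a skew-symmetric matrix, keeping $\|D-\rho(A)\|\lesssim\eta$. By (4), $-\operatorname{tr}\rho(A)^2=c_1\|A\|_F^2\ge\|A\|_F^2$. Together with the bound on $S$, this yields
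$$\|A\|_F^2\le\Delta(\theta)+\Lambda_1\eta|\theta|,\qquad \|R\|\lesssim\|A\|_F+\eta,\tag{11}$$
for a bounded $\Lambda_1$.

Finally, apply $L_\theta$ to quadrics. By (6), $|\phi^\top Q\phi+c|\lesssim\eta+\|R\|+\|S\|$. By Lemma 14(a), a correction of this size makes $\phi^\top Q\phi+c$ vanish. Hence $\operatorname{dist}(\theta,\mathcal K)\lesssim\|A\|_F+\eta$. Squaring, and using (11) and $\eta^2\lesssim\eta|\theta|$, proves (9).

We now return to the original coordinates. The dimension formula follows from Lemma 14(a). By Lemma 14(b), for each unit vector $m$ there is a bounded $\theta\in\mathcal K$ with $|Qm|\gtrsim1$. The Cauchy–Schwarz inequality gives $\sum_j|Q_jm|^2\ge|Qm|^2/|\theta|^2\gtrsim1$, so $\sum_jQ_j^2$ has a bounded inverse. On $\mathcal K$ we have $R=-2\Sigma Q$ by (8), and (10) follows. ∎

## 5 Our Estimation Method

We combine the two preceding sections. The method first estimates the noise, then removes it from the moments, and finally computes monomial coordinates. Every kernel below has a known dimension, so we estimate it by that number of lowest right singular vectors.

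**Algorithm 1.** *Input:* samples from (1), the integers $r,k$, and a parameter $\tau>0$.

1. Estimate the mean of $X$ and its centered moments of order at most eight.
2. Estimate $\ker T_1$. Project the data onto the resulting estimate of $\operatorname{ran}W$.
3. Let $\hat{\mathcal K}$ be spanned by the $\dim\mathcal K$ lowest eigenvectors of the quadratic form $|\hat T\theta|^2+\tau\Delta(\theta)$. Estimate the projected noise covariance by (10).
4. Compute the moments of $Y$ of order at most four from $\mathbb E\,h(Y)=\mathbb E\,G^{-1}h(X)$. Estimate $\mathcal I$ as the kernel of the form $q\mapsto\mathbb E\,q(Y)^2$ on quadrics.
5. Compute the symmetries of $\mathcal I$. Apply Lemma 3 to the space of affine functions of $Y$, with $y$ the constant function $1$ and $u$ the expectation.
6. Express the outputs as polynomials in the resulting latent coordinates, and whiten those coordinates.

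**Theorem 12 (Learning under unknown noise).** *For every $k\ge2$ there is a constant $C$ with the following property. Let Assumption 8 hold and let $\varepsilon,\delta\in(0,\frac12)$. For a suitable $\tau$ depending only on $k,d,\kappa,\varepsilon$, Algorithm 1 uses at most $(d\kappa/\varepsilon)^C\log(1/\delta)$ samples and operations. With probability at least $1-\delta$, it returns $\hat f$ and $\hat\Sigma$ such that*
$$\|\hat\Sigma-\Sigma\|\le\varepsilon,\qquad \min_{O\text{ orthogonal}}|\hat f-f\circ O|\le\varepsilon .$$

**Proof.** We use the perturbation facts (P1) and (P2) from Appendix B. Take $\tau=\varepsilon^2(d\kappa)^{-C_1}$ for a large constant $C_1$.

Monomials of $X$ of degree at most eight have bounded variance, by Assumption 8. Centered moments are polynomials of constant degree in the raw moments. Median-of-means estimation with the stated number of samples therefore gives all the required moments to accuracy $\eta=\tau^2(d\kappa)^{-C_2}$, for any fixed $C_2$, with probability at least $1-\delta$.

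By Proposition 9 and (P1), Step 2 finds an orthonormal basis of $\ker T_1$ with error $\lesssim\eta$. Its two blocks have the form $U_0$ and $\Sigma U_0$, so $U_0^+$ is bounded. We obtain the projector $\Pi=U_0U_0^+$ onto $(\operatorname{ran}W)^\perp$, the matrix $\Sigma\Pi$, and an orthonormal basis $U$ of $\operatorname{ran}W$, all with error $\lesssim\eta$. The moments of $U^\top X$ are then also known with error $\lesssim\eta$. For large $C_2$, this gives $\|\hat T^\top\hat T-T^\top T\|\le\tau^2$.

The form in Step 3 is at most $\tau^2$ on unit vectors of $\mathcal K$. By the Courant–Fischer theorem, it is at most $\tau^2$ on each unit vector $\theta\in\hat{\mathcal K}$. For such a vector, (9) gives
$$2\tau^2\ \ge\ |T\theta|^2+\tau\Delta(\theta)\ \ge\ |T\theta|^2-\tau\Lambda|T\theta|+\frac\tau\Lambda\operatorname{dist}(\theta,\mathcal K)^2\ \ge\ \frac\tau\Lambda\operatorname{dist}(\theta,\mathcal K)^2-\frac{\tau^2\Lambda^2}4 .$$
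Thus $\operatorname{dist}(\theta,\mathcal K)\lesssim\sqrt\tau$. The two spaces have equal dimension, so (10) recovers $U^\top\Sigma U$ with error $\lesssim\sqrt\tau$. The same bound holds for
$$\Sigma=U(U^\top\Sigma U)U^\top+\Sigma\Pi+\Pi\Sigma-\Pi\Sigma\Pi .$$

In Step 4, affine functions of the projected $Y$ are identified with $H_k$ by a bounded map with bounded inverse. Multiplication $\operatorname{Sym}^2H_k\to H_{2k}$ has a bounded right inverse, obtained by splitting each monomial into two factors. Assumption 8(a) therefore gives $\mathbb E\,q(Y)^2\gtrsim\operatorname{dist}(q,\mathcal I)^2$. By (P1), the projector onto $\mathcal I$ is recovered with error $\lesssim\sqrt\tau$.

By Lemma 15, Step 5 expresses every monomial $v^\alpha$ as an affine function of $U^\top Y$, with error $\lesssim\sqrt\tau$. Here $v_0=1$ and $\mathbb E\,v_i(Z)=0$ for $i\ge1$. Hence $(v_1,\dots,v_r)=A^{-1}z$, where $A$ is linear and bounded with bounded inverse. Inverting this change of basis, multiplying by $U$, and restoring the mean gives $f\circ A$.

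Since $k\ge2$, the products $v_iv_j$ are among the recovered monomials. Their expectations form the matrix $\Gamma=A^{-1}A^{-\top}$. The matrix $O=A\Gamma^{1/2}$ is orthogonal, and Step 6 returns $f\circ O$ with error $\lesssim\sqrt\tau$. For large $C_1$, all errors are at most $\varepsilon$. Every matrix involved has size $d^{O(1)}$. ∎

**Remark (Smoothed decoders).** Suppose that $d\ge N-1$ and that the entries of an arbitrary $W$ are perturbed by independent $\mathcal N(0,\sigma^2)$ variables. The least singular value is then at least $\sigma\delta/(2.35\sqrt N)$ with probability at least $1-\delta$, by Theorem 3.3 of Sankar et al. (2006) applied to a square submatrix. Thus Theorem 12 gives a polynomial smoothed guarantee.

**Remark (Reduction to a linear model).** The algorithm also estimates an affine encoder that maps $f(z)$ to $O^\top z$. Applied to $X$, this encoder gives $O^\top Z$ plus Gaussian noise whose covariance has been estimated. Moment-based methods for linear models, such as independent component analysis, can then be applied to the latent variables.

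## 6 Discussion

Low tensor rank, odd degree, and rotation invariance are not needed to learn polynomial generative models efficiently. The quadratic relations among the outputs determine the latent coordinates through their symmetries, and products of outputs extend this to decoders without full column rank. Under Gaussian noise, the relations become Stein identities, from which the noise covariance can be computed. The affine identifiability of full-rank polynomial decoders is therefore attainable in polynomial time, even when the noise covariance is unknown.

### 6.1 Limitations and Future Work

First, Theorem 7 uses exact samples and exact arithmetic. A noise-tolerant version would need a lower bound on the least singular value of the multiplication map onto $H_{kt}$, which we have not proved.

Second, we give no computational lower bound. Our value of $t$ is optimal for the spanning condition, but other algorithms might be faster when $d$ is much smaller than $r^k$.

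Third, Theorem 12 requires full column rank over all nonconstant monomials. It therefore does not cover homogeneous decoders under unknown noise.

Finally, we have not optimized the exponents or tested the method numerically.

## Appendix A. Properties of Vanishing Quadrics

We work under Assumption 8(a), in the coordinates $x=\phi(z)$.

**Lemma 13.** *There is a collection of bounded vanishing quadrics with the following properties.*

*(a) If $|(m\cdot\nabla q)\circ\phi|\le\eta$ for all $q$ in the collection, then $|m|\lesssim\eta$.*

*(b) If $S$ is symmetric and $|(\nabla q_1^\top S\nabla q_2)\circ\phi|\le\eta$ for all $q_1,q_2$ in the collection, then $\|S\|\lesssim\eta$.*

**Proof.** Identify affine functions of $x$ with polynomials of degree at most $k$. Then $m$ defines a linear functional $m(p)=m\cdot\nabla_xp$, and $S$ defines a bilinear form $S(p,p')=\nabla_xp^\top S\,\nabla_xp'$. Both vanish when an argument is constant.

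By polarization, a quadric $q$ corresponds to a symmetric polynomial $\tilde q(z,w)$, of degree at most $k$ in each argument, with $\tilde q(z,z)=q(\phi(z))$. In this notation,
$$m\cdot\nabla q(\phi(z))=2\,m\big(\tilde q(z,\cdot)\big),\qquad (\nabla q_1^\top S\nabla q_2)(\phi(z))=4\,S\big(\tilde q_1(z,\cdot),\tilde q_2(z,\cdot)\big).$$
For each $\beta$ with $2\le|\beta|\le k$, write $\beta=e_i+e_j+\gamma$ and take
$$\tilde q_\beta=(z_i-w_i)(z_j-w_j)(z^\gamma+w^\gamma),$$
omitting the last factor if $\gamma=0$. This polynomial vanishes at $z=w$, is homogeneous of degree $|\beta|$, and equals $w^\beta$ at $z=0$. Below, "small" means $\lesssim\eta$ in absolute value.

(a) The constant coefficient in $z$ shows that $m(w^\beta)$ is small for $|\beta|\ge2$. For $\beta=2e_i$, the coefficient of $z_i$ shows that $m(w_i)$ is small.

(b) The constant coefficients show that $S(w^\alpha,w^\beta)$ is small when $|\alpha|,|\beta|\ge2$. Now pair $\tilde q_{2e_i}$ with $\tilde q_\beta$. The coefficient of $z_i$ in $S(\tilde q_{2e_i},\tilde q_\beta)$ is
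$$-2S(w_i,w^\beta)+S\big(w_i^2,\partial_{z_i}\tilde q_\beta(0,\cdot)\big).$$
If $|\beta|\ge3$, the derivative is homogeneous of degree at least two. The second term is then small, and hence so is the first.

If $\beta=e_j+e_l$, the part that is linear in $z$ is
$$-2z_iS(w_i,w_jw_l)-z_jS(w_i^2,w_l)-z_lS(w_i^2,w_j).$$
Taking $j=l$ shows that $S(w_i,w_j^2)$ is small for all $i,j$, including $i=j$. The general expression then shows that $S(w_i,w_jw_l)$ is small. Finally, for $j=l$ the part that is quadratic in $z$ is $4z_iz_jS(w_i,w_j)$. All entries of $S$ are therefore small. ∎

**Lemma 14.** *(a) The linear map $(Q,c)\mapsto\phi^\top Q\phi+c$ is onto the polynomials of degree at most $2k$, and has a bounded right inverse.*

*(b) For each coordinate $\alpha$, its kernel contains a bounded pair $(Q,c)$ with $|Qm|\ge|m_\alpha|/2$ for all $m$.*

**Proof.** (a) Since $r\ge2$, for each $i$ we can choose $j\ne i$. Using $\mathbb EZ=0$ and $\operatorname{Cov}Z=I$, we have
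$$\phi_{e_i}=\phi_{e_j}\phi_{e_i+e_j}-\phi_{e_i}\phi_{2e_j},\qquad \phi_{\gamma+e_i}=\phi_{e_i}\phi_\gamma+\mu_\gamma\phi_{e_i}-\mu_{\gamma+e_i}\quad(1\le|\gamma|<k).\tag{12}$$
These identities write every $\phi_\alpha$ as a bounded quadratic form in $\phi$ plus a bounded constant. Each monomial of degree at most $2k$ is a bounded quadric in $\phi$, and (12) removes its linear terms.

(b) If $k=2$, then for $i\ne j$,
$$\phi_{2e_i}\phi_{2e_j}-\phi_{e_i+e_j}^2+\phi_{e_i}^2+\phi_{e_j}^2-1=0 .$$
The gradient $2Qm$ of this quadratic form has the entries $m_{2e_j}$, $m_{2e_i}$, $-2m_{e_i+e_j}$, $2m_{e_i}$, and $2m_{e_j}$. Every coordinate occurs for some pair $i,j$.

Let $k\ge3$, and use homogenized exponents. Since $r\ge2$, some $i\ge1$ has $\alpha_i\le\lfloor k/2\rfloor\le k-2$. Choose $j\ne i$, possibly $j=0$, with $\alpha_j\ge1$. Put
$$\beta=ke_i,\qquad \alpha'=\alpha+e_i-e_j,\qquad \beta'=\beta-e_i+e_j .$$
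Then $\beta\notin\{\alpha,\alpha',\beta'\}$, and
$$(x_\alpha+\mu_\alpha)(x_\beta+\mu_\beta)-(x_{\alpha'}+\mu_{\alpha'})(x_{\beta'}+\mu_{\beta'})$$
is a vanishing quadric. Remove its linear terms using (12). This introduces only coordinates whose degree in $z_1,\dots,z_r$ is at most $\max(2,k-1)<k$. Thus $x_\beta$ occurs only in the term $x_\alpha x_\beta$, and the entry of $2Qm$ indexed by $\beta$ is $m_\alpha$. ∎

## Appendix B. Additional Proofs

We use two standard perturbation facts. In both, $\eta$ is smaller than a suitable inverse-bounded quantity.

**(P1)** Suppose that $|Bx|\gtrsim\operatorname{dist}(x,\ker B)$ and $\|\hat B-B\|\le\eta$. Let $\hat E$ be spanned by the $\dim\ker B$ lowest right singular vectors of $\hat B$. A unit vector $x\in\hat E$ has $|\hat Bx|\le\eta$, so it is within $\lesssim\eta$ of $\ker B$. For spaces of equal dimension, such a bound implies that the projectors differ by $\lesssim\eta$. It also implies that each orthonormal basis of one space is within $\lesssim\eta$ of an orthonormal basis of the other.

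**(P2)** Products of constantly many bounded matrices amplify errors by a bounded factor. So do inversion, pseudoinversion at full column rank, and positive square roots, provided that the matrix and its inverse or pseudoinverse are bounded.

**Lemma 15 (Stability of the coordinates).** *In Lemma 3, let $K=k$ and $N_k\le d+1$, and suppose that $\Phi$, $\Phi^{-1}$, $y$, and $u$ are bounded. Suppose that $y$, $u$, and the projector onto the relation space are given with error $\eta$. Then the vectors $\Phi(v^\alpha)$ can be computed with error $\lesssim\eta$, for a basis $v_i$ as in Lemma 3 whose matrix and inverse are bounded. The same holds for the dual construction in Theorem 5.*

**Proof.** Represent relations by symmetric matrices $q$, and let $\Pi_{\mathcal I}$ be the projector onto them. The space $\mathfrak g$ is the kernel of the linear map that sends $D$ to the operator
$$q\mapsto(1-\Pi_{\mathcal I})\big(D\,\Pi_{\mathcal I}q+(\Pi_{\mathcal I}q)D^\top\big).$$
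The binomial relations are bounded in these coordinates. Lemma 2 therefore shows that the norm of this operator is $\gtrsim\operatorname{dist}(D,\mathfrak g)$. By (P1), we obtain an orthonormal basis of $\mathfrak g$ with error $\lesssim\eta$. Transposition gives the dual version.

The map $A\mapsto\Phi\rho(A)\Phi^{-1}$ is bounded. Its inverse on $\mathfrak g$ is also bounded, because $\rho(A)z_i^k=kz_i^{k-1}Az_i$. The matrix of $\omega$ thus has a bounded inverse, and (P2) gives $J$ with error $\lesssim\eta$.

Both $v_0$ and $\ell$ are bounded, and $\ell(v_0)=1$. So $\pi$ is conjugate to a coordinate projection by a bounded matrix with bounded inverse. For a coordinate projection, the map $A\mapsto[\pi,A]+A$ multiplies each entry by $0$, $1$, or $2$. Hence (P1) gives an orthonormal basis $B_i$ of the kernel in $\mathfrak g$, with error $\lesssim\eta$.

The correspondence between this kernel and $\ker\ell$ is bounded in both directions, which proves the claim about the $v_i$. The product formula in Lemma 3 and (P2) finish the proof. ∎

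**Proposition 16 (Finite precision in the homogeneous model).** *Let $Z\sim\mathcal N(0,I_r)$ and $\xi=0$. Let $f$ be homogeneous, with a coefficient matrix of full column rank and singular values in $[\kappa^{-1},\kappa]$. Suppose we are given the uncentered moments of $X$ of order at most four, and one point $f(z)$ with $\kappa^{-1}\le|z|\le\kappa$, all with error at most $\varepsilon(d\kappa)^{-C}$. Here $\varepsilon\in(0,1)$ and $C$ is a suitable constant depending on $k$. Then we can compute in polynomial time an $\hat f$ with $|\hat f-f\circ O|\le\varepsilon$ for some orthogonal $O$.*

**Proof.** By (P1), the second moments give the range of the coefficient matrix, and we project onto it. The fourth moments give $\mathcal I$, as in Step 4 of Algorithm 1 but with quadratic forms in place of quadrics. Let $y$ be the projection of the given point, and let $u=y^\top/|y|^2$. The dual version of Lemma 15 gives $f\circ A$, where $A$ is linear and bounded with bounded inverse.

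The vector $\tilde Z=A^{-1}Z$ is Gaussian with covariance $\Gamma=A^{-1}A^{-\top}$. Its monomials of degree $k$ are now known linear functions of $X$. The second moments of $X$ therefore give
$$\mathbb E\,(w\cdot\tilde Z)^{2k}=(2k-1)!!\,(w^\top\Gamma w)^k .$$
Taking $w=e_i$ and $w=e_i+e_j$ determines $\Gamma$. The $k$th roots are stable because $w^\top\Gamma w\gtrsim1$. We return $f\circ A\Gamma^{1/2}$, where $A\Gamma^{1/2}$ is orthogonal. Each step amplifies the error by a bounded factor. ∎
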